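# Smooth Transformers Are Random Forests: Provably Faithful Surrogates at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A surrogate explanation should predict what a model does when tokens are removed. For deep transformers, the fidelity of current surrogates rests on experiments or on assumed sparsity. We prove that every transformer with analytic feed-forward blocks is *exactly* a random forest. Under every removal pattern, its output is the mean of one random decision tree with bounded leaves. The tree is built from hard draws from fixed attention distributions. The number of draws has an exponential tail whose scale depends on depth and norms, but not on context length. The proof rests on a dimension-free version of the Nacu–Peres theorem on Bernoulli factories.

At fixed depth and norms, we obtain two black-box explanation methods. The first reaches root-mean-square error $\varepsilon$ with $\mathrm{poly}(1/\varepsilon)$ interaction terms, using $\mathrm{poly}(1/\varepsilon)\log^2 n$ forward passes on an input with $n$ features. The second applies to encoders. From $\mathrm{poly}(1/\varepsilon)\,n$ probes of length $O(\log(1/\varepsilon))$, it predicts the effect of every removal of up to half the tokens. Smoothness is needed: with ReLU, a single layer can require $\exp(\Omega(\varepsilon^{-4/7}))$ interaction terms.

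## 1 Introduction

Many explanation methods remove parts of an input, record the outputs of the model, and fit a simple surrogate to them (Ribeiro et al., 2016; Lundberg & Lee, 2017). The explanation has high *fidelity* if the surrogate predicts these outputs well. This requires a surrogate class that matches the model.

Leemann et al. (2024) showed that additive surrogates do not match transformers without positional encodings. They proposed the Softmax-Linked Additive Log Odds Model (SLALOM), which gives each token a value $v_j$ and an importance $s_j$ and predicts

$$\frac{\sum_j e^{s_j}v_j}{\sum_j e^{s_j}}. \tag{1}$$

Their guarantees concern models that are themselves of the form (1). Practical transformers have many heads, many layers and nonlinear blocks between them. This leaves the main question open: *which surrogate is faithful to a deep transformer, and can it be fitted efficiently?*

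Our starting point is that (1) is the expected value of one randomly drawn token. This reading seems to fail at the first nonlinearity, since expectations do not commute with nonlinear maps. We show that a random number of further draws removes the bias completely, at every depth. Our contributions are as follows.

1. We prove that smooth transformers are exactly random forests with exponentially rare long computations (Theorem 4.2). The result covers multiple heads, normalization layers, positional encodings and causal masks.
2. We derive from the architecture that polynomially many feature interactions suffice for any fidelity (Theorem 5.1). We also recover them from black-box queries (Theorem 5.2).
3. For encoders, we show that probes of logarithmic length give worst-case fidelity on arbitrarily long inputs (Theorem 5.3).
4. We prove that the dependence on $\varepsilon$ has the right form, and that the representation fails for ReLU (Proposition 5.4).

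## 2 Related Work

**Surrogates for transformers.** Besides SLALOM, recent methods fit sparse interaction models to masked outputs. SPEX (Kang et al., 2025) relies on a sparse Fourier spectrum. ProxySPEX (Butler et al., 2025) observes that the spectrum is hierarchical and fits boosted trees. Both support their structural premise empirically. Ren et al. (2024) derive sparsity from conditions imposed on the outputs of the network.

**Sensitivity and length.** Hahn (2020) and Hahn & Rofin (2024) bound the sensitivity of norm-bounded transformers. Such bounds cannot give polynomial sparsity, because our ReLU counterexample has bounded sensitivity. Izzo et al. (2025) relate long inputs to short ones for one and two layers, and Henry et al. (2026) treat deep models in fixed precision.

**Unbiased estimation.** Soft attention has long been viewed as an *approximation* to the mean of hard attention (Xu et al., 2015; Deng et al., 2018). Nacu & Peres (2005) simulate analytic functions of one coin's bias exactly, with exponential tails. Dughmi et al. (2017) sample a softmax of unknown means, and Paes Leme & Schneider (2023) characterize what can be simulated from several coins. We need bounded outputs, exponential tails and dimension-free constants together. Our construction combines three known ideas:

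- randomized telescoping (Rhee & Glynn, 2015; Blanchet & Glynn, 2015);
- consistency under subsampling (Nacu & Peres, 2005; Łatuszyński et al., 2011);
- Taylor corrections by U-statistics (e.g., Zhou et al., 2021).

**Fitting algorithms.** The passage from trees to sparse spectra follows Kushilevitz & Mansour (1993). Our search uses the superset importance of Hooker (2004) and Liu & Owen (2006). Our short-probe formula is a generalized jackknife (Schucany et al., 1971).

To our knowledge, the exact representation, the dimension-free factory behind it, and the resulting fidelity guarantees for deep transformers are new.

## 3 Preliminaries

Norms are Euclidean or operator norms. The letters $C,c$ denote positive absolute constants.

### 3.1 Inputs and masks

Fix an input with $n\ge2$ features, such as tokens or sentences. A *mask* $x\in\{0,1\}^n$ records which features are kept. We describe the input by a finite set of *slots*. Slot $j$ has an embedding $e_j$, which includes any positional encoding. It also has a presence test $\chi_j(x)$, which equals $x_k$, $1-x_k$ or $1$.

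- Under **deletion**, each token of feature $k$ has a slot with test $x_k$.
- Under **masking**, it also has a slot holding the replacement token, with test $1-x_k$.

The readout slot $r$ is always present. Slots keep their positions when others are deleted. Without positional encodings, this is ordinary deletion.

### 3.2 The transformer architecture

Let $h_j^{(0)}=e_j$. For present slots $i,j$ and each head $a$, layer $l\in\{1,\dots,L\}$ computes from $h=h^{(l-1)}$

$$\ell^a_{ij}=b^a_{ij}+h_i^\top W^a_{ij}h_j,\qquad \alpha^a_{ij}=\frac{e^{\ell^a_{ij}}}{\sum_{j'\text{ present}}e^{\ell^a_{ij'}}},$$

$$h_i^{(l)}=\mathrm{ffn}_l\Big(h_i+\sum_aV^a\sum_{j\text{ present}}\alpha^a_{ij}h_j\Big).$$

All parameters may depend on $l$. The biases $b^a_{ij}\in[-\infty,\infty)$ are arbitrary, except that $b^a_{ii}$ is finite. They cover causal masks, windows and relative position biases. The dependence of $W^a_{ij}$ on $i,j$ covers rotary encodings. The output is the scalar $F(x)=\mathrm{cls}(h_r^{(L)})$, for example the log odds.

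### 3.3 Regular transformers

A map on $D\subseteq\mathbb R^p$ is **$(A,\rho)$-analytic** if it extends holomorphically to $\{z\in\mathbb C^p:\operatorname{dist}(z,D)<\rho\}$, with norm at most $A$ and with real values at real points.

Let $R\ge2$ and $B\ge0$. A transformer is **$(R,B)$-regular** on the input if the following hold for all masks, layers and present slots.

1. **Norms.** $\|h_j^{(l)}\|\le R$, $\|W^a_{ij}\|\le R$ and $\sum_a\|V^a\|\le R$.
2. **Smoothness.** Each $\mathrm{ffn}_l$ and $\mathrm{cls}$ is $(R,1/R)$-analytic on the set of vectors it receives.
3. **Drift.** There are mask-independent *reference scores* $s^a_{ij}$ with $|\ell^a_{ij}(x)-s^a_{ij}|\le B$ whenever $b^a_{ij}$ is finite. Otherwise $s^a_{ij}=-\infty$.

The third condition always holds with $B=R^3$. We keep $B$ separate because it measures only how far scores move under removal. Attention itself may be arbitrarily sharp. First-layer scores are unrestricted, since they can be moved into the biases.

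Every transformer built from GELU, SiLU, tanh, gating and stabilized LayerNorm or RMSNorm is regular (Appendix A.1). Its constants depend on the depth, the number of heads, the stabilizer, and the norms of weights and embeddings. They do not depend on $n$.

## 4 Analysis

### 4.1 SLALOM is a single draw

A **draw** with scores $(s_j)$ adds independent standard Gumbel noise to the finite scores. It tests the slots in decreasing order of noisy score and returns the first one that is present. By the Gumbel-max identity, it returns $j$ with probability proportional to $\chi_j(x)e^{s_j}$. Thus (1) is the expected value of $v_j$ after one draw.

A **SLALOM forest** is a randomized procedure that accesses $x$ only through draws, halts almost surely on every mask, and returns a number $\mathbf T(x)$. Fixing its random seed gives an ordinary decision tree in $x_1,\dots,x_n$. It is therefore a probability distribution over trees. We write $N(x)$ for its number of draws.

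We measure cost by the Orlicz norm $\|N\|_\psi=\inf\{K>0:\mathbb Ee^{N/K}\le2\}$. The bound $\|N\|_\psi\le K$ implies $\Pr(N>t)\le2e^{-t/K}$. Conversely, this tail bound implies $\|N\|_\psi\le3K$.

### 4.2 Smooth blocks can be sampled without bias

**Proposition 4.1 (Dimension-free factory).** *Let $\Phi$ be $(A,\rho)$-analytic on $D$, let $M\ge\rho$, and let $0<\delta\le A$. There is a randomized procedure with the following property. Given i.i.d. vectors of norm at most $M$ with any unknown mean $\mu\in D$, it reads $N$ of them and returns a vector $Z$ such that*

$$\mathbb EZ=\Phi(\mu),\qquad \operatorname{dist}(Z,\operatorname{conv}\Phi(D))\le\delta,\qquad \|N\|_\psi\le C\Big(\frac{AM}{\delta\rho}\Big)^2 .$$

*Proof sketch.* We correct the plug-in estimate by a Taylor U-statistic whose degree grows linearly with the sample size. Doubling the sample then changes the estimate, averaged over halves, by an exponentially small amount when the sample mean is near $D$. Elsewhere the change is polynomially small. We continue sampling with a probability that matches these two rates. All formal proofs are in Appendix A. ∎

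### 4.3 Deep transformers are random forests

The output in Proposition 4.1 is bounded, so it can serve as the input of the next block. This gives our main result.

**Theorem 4.2 (Exact forest representation).** *Let $F$ be an $(R,B)$-regular transformer with $L$ layers, and let*

$$K=(CR^{12}e^{4B})^{L+1}.$$

*For every $\delta\in(0,1]$ there is a SLALOM forest such that, for every mask $x$,*

$$\mathbb E\,\mathbf T(x)=F(x),\qquad \min F-\delta\le\mathbf T(x)\le\max F+\delta,\qquad \|N(x)\|_\psi\le K/\delta^2 .$$

*Every draw uses one row of the reference scores.*

*Proof sketch.* To sample a hidden state, draw a slot from the reference attention and sample the states of the previous layer recursively. Apply Proposition 4.1 to the exponential, then to the softmax quotient, and then to the feed-forward block. ∎

The same forest serves all $2^n$ masks. From now on we take $\delta=1$, so that $|\mathbf T|\le2R$, and we let $\varepsilon\in(0,1]$.

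**Corollary 4.3.** *Under the same assumptions:*

1. *(Finite forests.) An average of $O(nR^2/\varepsilon^2)$ trees, each making $O(K\log(R/\varepsilon))$ draws, is within $\varepsilon$ of $F$ on every mask.*
2. *(Exact labels.) A label with log odds exactly $F(x)$ can be sampled by a forest with $\|N(x)\|_\psi\le CR^2e^{2R}K$.*
3. *(Importance scores.) Under deletion, there are $\iota_k\ge0$ with $\sum_k\iota_k\le K$ such that $|F(x)-F(\mathbf 1)|\le4R\sum_{k:x_k=0}\iota_k$ for every $x$.*

Here $\iota_k$ is the probability that the tree reads feature $k$ on the full input. For a single SLALOM, it is the normalized token importance.

## 5 Faithful Surrogate Models

A usable surrogate should be small, faithful and recoverable from forward passes. We obtain these properties from Theorem 4.2. The algorithms need bounds on $R$ and $K$, but no access to the weights or the forest.

### 5.1 Few interactions suffice

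Keep feature $k$ independently with probability $p_k\in(0,1)$. Let $\eta$ be the least probability with which a slot is present, and put $\kappa=4K/\eta$. We have $\eta\ge1/2$ for uniform masks and for every deletion rate up to $1/2$. The functions

$$\phi_U(x)=\prod_{k\in U}\frac{x_k-p_k}{\sqrt{p_k(1-p_k)}},\qquad U\subseteq[n],$$

form an orthonormal basis. The coefficient $\hat F(U)=\mathbb E[F\phi_U]$ is the *interaction* of the features in $U$. An *interaction surrogate* is a sum $g=\sum_{U\in\mathcal S}g_U\phi_U$. Its order is $\max_{U\in\mathcal S}|U|$ and its error is $\|F-g\|_2$. It is *hierarchical* if $\mathcal S$ is closed under taking subsets.

**Theorem 5.1 (Polynomial sparsity).** *Every regular transformer satisfies*

$$\sum_{|U|>d}\hat F(U)^2\le8R^2e^{-d/\kappa}\qquad(d=0,1,2,\dots).$$

*It has a hierarchical surrogate with error at most $\varepsilon$, order $O(\kappa\log(R/\varepsilon))$, and $(R/\varepsilon)^{O(\kappa)}$ terms.*

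### 5.2 Algorithms for fitting the surrogates

**Theorem 5.2 (Recovery of interactions).** *With probability at least $1-\gamma$, a hierarchical surrogate with error at most $\varepsilon$ and $(R/\varepsilon)^{O(\kappa\log\kappa)}$ terms can be computed from*

$$(R/\varepsilon)^{O(\kappa\log\kappa)}\log^2(n/\gamma)$$

*forward passes. The number of further arithmetic operations obeys the same bound times $n$.*

The algorithm locates influential features by bisection and grows interactions one feature at a time. By Parseval's identity, it recovers the whole interaction vector to Euclidean error $\varepsilon$.

Polynomial dependence on $1/\varepsilon$ matters because the variance of $F$ can shrink with $n$. At fixed $R$ and $\kappa$, the theorem explains 99% of the variance in polynomial time whenever that variance is at least $n^{-O(1)}$.

Leemann et al. also fit SLALOM on very short sequences and apply it to long ones. The next result gives a guarantee for this strategy in deep encoders. Consider deletion with one token per feature and the readout as the only other slot. Write $F(S)$ for the output when the tokens in $S$ are kept.

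**Theorem 5.3 (Short probes suffice).** *Suppose that all reference scores are zero, so that attention is bidirectional with scores bounded by $B$. Let $\lambda=\lceil500K^2\rceil$, let $q\ge1$ be an integer, and put $m_i=\lambda(q+i)$ for $i=1,\dots,q$. For $|S|\ge m_q$, let $\bar F_i(S)$ be the mean of $F$ over the subsets of $S$ of size $m_i-1$. Then*

$$\Big|F(S)-\sum_{i=1}^qc_i\bar F_i(S)\Big|\le8Re^{-q},\qquad c_i=\prod_{j\ne i}\frac{(|S|+1)^{-1}-m_j^{-1}}{m_i^{-1}-m_j^{-1}}, \tag{2}$$

*and $\sum_i|c_i|\le11^q$.*

*Consequently, take one non-adaptive batch of $(R/\varepsilon)^{O(K^2)}(n+\log(1/\gamma))$ probes, each of length $O(K^2\log(R/\varepsilon))$. With probability at least $1-\gamma$, it yields a surrogate that is within $\varepsilon$ of $F(S)$ for all $S$ with $|S|\ge n/2$ simultaneously.*

### 5.3 Limits of the guarantees

**Proposition 5.4 (Lower bounds).** *Fix $R\ge3$. For all sufficiently small $\varepsilon$, there are one-layer, one-head transformers and inputs of each of the following kinds.*

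1. *The model is $(R,0)$-regular. Under uniform masks, every interaction surrogate with error $\varepsilon$ has order $\Omega(R\log(1/\varepsilon))$ and $\varepsilon^{-\Omega(R)}$ terms.*
2. *The model has two ReLU units and weights of magnitude at most one. Under uniform masks, every interaction surrogate with error $\varepsilon$ has $\exp(\Omega(\varepsilon^{-4/7}))$ terms.*
3. *Two $(3,0)$-regular encoders as in Theorem 5.3 differ by more than $2\varepsilon$ on the full input, but agree on all probes shorter than $c\log(1/\varepsilon)/\log\log(1/\varepsilon)$.*

The exponent in Theorem 5.1 must therefore grow with the norms, and the probe length is optimal in $\varepsilon$ up to a $\log\log$ factor. Since Theorem 5.1 uses only the forest representation, the second item also shows that Theorem 4.2 fails for ReLU.

## 6 Discussion and Conclusion

SLALOM is the one-draw member of a family that represents every smooth transformer exactly. This gives an architectural basis for three practices that were supported by experiments: fitting trees, searching for sparse interactions, and probing with short sequences.

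The results have limitations. The constant $K$ is very large at the depths and norms of trained language models. Our theorems establish scaling in $n$ and $\varepsilon$, and do not give practical query budgets. We do not claim that the dependence on $B$ or $L$ is optimal. We prove that the forest exists, without giving an efficient way to construct it from the weights. Deletions that renumber encoded positions are not covered, and Theorem 5.3 does not cover causal attention.

## A Proofs

### A.1 Standard components are analytic

An $(A,\rho)$-analytic map is $8A/\rho$-Lipschitz on the complex $\rho/2$-neighborhood of $D$. For points at distance at most $\rho/4$, this follows from Cauchy's estimate along the segment joining them. For other pairs it follows from the bound $A$. Compositions of analytic maps are therefore analytic after shrinking the radius.

GELU, SiLU and tanh are holomorphic with bounded derivative on the strip $|\operatorname{Im}z|\le1$. Applied coordinatewise, they satisfy $\|\sigma(y+z)-\sigma(y)\|\le C\|z\|$ for real $y$ and complex $\|z\|\le1$. For gates, $\|y\odot y'\|\le\|y\|\|y'\|$.

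Up to affine maps, normalization is $y\mapsto y/(y^\top y+\epsilon_0)^{1/2}$ with $\epsilon_0>0$. We count its usual factor $\sqrt{\text{width}}$ as a weight. Put $t^2=\|y\|^2+\epsilon_0$. A complex perturbation of norm at most $t/4$ leaves the real part of the radicand at least $7t^2/16$. The map is then holomorphic with norm below $2$.

Pre-normalization and affine query, key and value maps fit Section 3.2 by storing the triple $(h,\mathrm{LN}(h),1)$ as the hidden state.

### A.2 Proof of Proposition 4.1

**Step 1: Normalization.** Measure inputs in units of $\delta\rho/(C_1A)$ and outputs in units of $8\delta/C_1$, where $C_1\ge40$ is a large absolute constant. By Appendix A.1, $\Phi$ is now holomorphic and $1$-Lipschitz within distance $20$ of $D$, and $M\ge1$. It suffices to obtain $\operatorname{dist}(Z,\operatorname{conv}\Phi(D))\le C$ and $\|N\|_\psi\le CM^2$, with $C$ independent of $C_1$.

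Let $D_u$ be the set of real points at distance at most $u$ from $D$. For $w\in D_5$, let $T_{w,d}$ be the Taylor polynomial of $\Phi$ at $w$ of degree $d$. By Cauchy's estimate, its homogeneous term of degree $k\ge1$ has norm at most $12(\|z\|/12)^k$ at $w+z$. Hence, for complex $z$,

$$\|T_{w,d}(w+z)-\Phi(w+z)\|\le12\cdot2^{-d}\quad\text{if }\|z\|\le6, \tag{3}$$

$$\|T_{w,d}(w+z)-\Phi(w)\|\le\tfrac{12}{11}\max(1,\|z\|)^d\quad\text{always}. \tag{4}$$

**Step 2: Polar forms.** For a polynomial map $P$ of degree at most $m$, let $P^{[m]}(y_1,\dots,y_m)$ be the unique symmetric multi-affine map whose diagonal is $P$. It is linear in $P$. By uniqueness, averaging $P^{[m]}$ over all halves of a $2m$-tuple gives $P^{[2m]}$.

**Lemma A.1.** *Let $\deg P\le d$, $d\ge1$ and $m\ge500M^2d$. Let $y_1,\dots,y_m$ have norm at most $M$ and mean $\bar y$. If $\|P\|\le\omega$ on the complex unit ball around $\bar y$, then*

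$$\|P^{[m]}(y)-P(\bar y)\|\le2\omega/d,\qquad\text{and hence}\qquad\|P^{[m]}(y)\|\le3\omega.$$

*Proof.* Write $P(\bar y+z)=\sum_kP_k(z,\dots,z)$ with symmetric $k$-linear maps $P_k$. Cauchy's estimate and the polarization formula give $\|P_k\|\le\omega k^k/k!$. With $z_i=y_i-\bar y$, uniqueness gives

$$P^{[m]}(y)=\sum_{k=0}^d\frac{(m-k)!}{m!}\sum_{i_1,\dots,i_k\text{ distinct}}P_k(z_{i_1},\dots,z_{i_k}).$$

The indicator of distinctness is the determinant of the matrix $(\mathbf 1[i_a=i_b])_{a,b}$. Expand it over permutations $\sigma$ of $[k]$. The term of $\sigma$ sums over the index tuples that are constant on its cycles. If $\sigma$ has a fixed point, this term vanishes because $\sum_iz_i=0$. Otherwise its norm is at most $\|P_k\|(2M)^km^{\mathrm{cyc}(\sigma)}$.

The exponential formula for permutations gives, for $0<t\le1/2$,

$$\sum_k\frac{t^k}{k!}\sum_{\sigma\text{ without fixed points}}m^{\mathrm{cyc}(\sigma)}=\exp\Big(m\sum_{j\ge2}\frac{t^j}{j}\Big)\le e^{mt^2}.$$

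Taking $t=\sqrt{k/m}$ bounds the inner sum by $k!\,e^k(m/k)^{k/2}$. Also $m!/(m-k)!\ge(m/2)^k$. The term $k=1$ of $P^{[m]}(y)$ vanishes, and each term with $2\le k\le d$ has norm at most

$$\omega\big(4eM\sqrt{k/m}\big)^k\le\omega\,2^{-k}(k/d)^{k/2}\le\omega\,2^{-k}k/d .$$

Summing over $k$ proves the lemma. ∎

**Step 3: Concentration.** Let $\xi$ be the norm of the centered average of $m$ independent vectors of norm at most $M$. Then $\mathbb E\xi\le M/\sqrt m$. The bounded-differences inequality gives $\mathbb Ee^{u(\xi-\mathbb E\xi)}\le e^{u^2M^2/(2m)}$. For $m\ge500M^2d$ and $d\ge1$, it follows that

$$\mathbb E\xi\le(500d)^{-1/2},\qquad\mathbb Ee^{5d\xi}\le e^d. \tag{5}$$

The same bounds hold for $\xi=\|\bar y_I-\bar y\|$, where $I$ is a random half of a fixed $2m$-tuple. Indeed, pair the entries at random and choose one from each pair. Given the pairing, $\bar y_I-\bar y$ is an average of $m$ independent centered vectors $\pm(y_a-y_b)/2$.

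**Step 4: Estimators and increments.** Put $d_t=2^t$ and $m_t=\lceil500M^2\rceil2^t$ for $t\ge0$. Kirszbraun's theorem states that a Lipschitz map from a subset of one Euclidean space to another extends to the whole space with the same constant. Extend $\Phi|_{D_5}$ in this way and project onto the closed convex hull of $\Phi(D_5)$. The result $\Psi$ is $1$-Lipschitz, equals $\Phi$ on $D_5$, and stays within distance $5$ of $\operatorname{conv}\Phi(D)$.

For an $m_t$-tuple $y$ of vectors of norm at most $M$, define

$$g_t(y)=\begin{cases}(T_{\bar y,d_t})^{[m_t]}(y)&\text{if }\bar y\in D_5,\\ \Psi(\bar y)&\text{otherwise.}\end{cases}$$

Lemma A.1, applied to $T_{\bar y,d_t}-\Phi(\bar y)$, and (4) give

$$\|g_t(y)-\Psi(\bar y)\|\le3\cdot2^{-t}. \tag{6}$$

For $t\ge1$, let $\Delta_t(y)=g_t(y)-\mathbb E_I\,g_{t-1}(y_I)$, where $I$ is a random half. This function is symmetric in the entries of $y$. We claim that

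$$\|\Delta_t(y)\|\le C2^{-t/2}\ \text{ always},\qquad\|\Delta_t(y)\|\le C2^{-d_{t-1}}\ \text{ if }\bar y\in D_4. \tag{7}$$

The first bound follows from (5), (6) and the Lipschitz property of $\Psi$.

For the second, put $d=d_{t-1}$, $P=T_{\bar y,d}$ and $\xi=\|\bar y_I-\bar y\|$. The averaging property of polar forms gives

$$\Delta_t(y)=(T_{\bar y,2d}-P)^{[m_t]}(y)-\mathbb E_I\big[g_{t-1}(y_I)-P^{[m_{t-1}]}(y_I)\big].$$

The first term has norm at most $72\cdot2^{-d}$, by (3) and Lemma A.1. We bound the bracket in two cases.

- If $\xi\le1$, then $\bar y_I\in D_5$. Both $T_{\bar y_I,d}$ and $P$ satisfy (3) on the unit ball around $\bar y_I$. The bracket therefore has norm at most $72\cdot2^{-d}$.
- If $\xi>1$, compare both parts with $\Phi(\bar y)$. By (6), (4) and Lemma A.1, the bracket has norm at most $3+\xi+4(1+\xi)^d\le7e^{d\xi}$. By (5), $\mathbb E[e^{d\xi}\mathbf 1_{\xi>1}]\le e^{-4d}\,\mathbb Ee^{5d\xi}\le e^{-3d}$.

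This proves (7).

**Step 5: The procedure.** At stage $t=1,2,\dots$, the first $m_t$ samples $Y_1,\dots,Y_{m_t}$ have been read. If their mean lies in $D_1$, continue with probability $2^{-d_{t-1}}$. Otherwise continue with probability $3/4$. Let $\tau$ be the stage at which we stop.

Let $\pi_t(y)$ be the probability that $\tau=t$ when the first $m_t$ samples equal $y$. Let $\bar\pi_t(y)$ be its average over all orderings of $y$. Return

$$Z=g_0(Y_1,\dots,Y_{m_0})+\frac{\Delta_\tau(Y_1,\dots,Y_{m_\tau})}{\bar\pi_\tau(Y_1,\dots,Y_{m_\tau})}.$$

*Cost.* Since $\mu\in D$, (5) gives $\Pr(\tau>t)\le e^{-4d_t}+2^{-d_t/2}$. Thus $N=m_\tau$ satisfies $\Pr(N>u)\le2\cdot2^{-u/(4m_0)}$ for all $u\ge0$, and $\|N\|_\psi\le CM^2$.

*Range.* Every stage stops with probability at least $1/4$. Stage $u$ continues with probability at least $2^{-d_{u-1}}$. Hence $\bar\pi_t(y)\ge\frac14\,2^{-d_{t-1}}$ for every $y$.

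Now suppose $\bar y\notin D_4$, and order $y$ at random. The prefixes of lengths $m_{t-1},\dots,m_1$ are successive random halves. By (5), the expected total movement of their means is at most $\sum_{u\ge1}(500\cdot2^u)^{-1/2}<1$. With probability at least $1/2$ the movement is at most $3$, and then none of these means lies in $D_1$. Therefore $\bar\pi_t(y)\ge\frac18(3/4)^{t-1}$.

Since $2^{-1/2}<3/4$, (7) gives $\|\Delta_t\|/\bar\pi_t\le C$ in both cases. Together with (6), this bounds the distance from $Z$ to $\operatorname{conv}\Phi(D)$.

*Mean.* The samples are exchangeable and $\Delta_t/\bar\pi_t$ is symmetric. Consequently

$$\mathbb E[\mathbf 1_{\tau=t}\,\Delta_t/\bar\pi_t]=\mathbb E[\pi_t\Delta_t/\bar\pi_t]=\mathbb E\Delta_t=\mathbb Eg_t-\mathbb Eg_{t-1}.$$

By bounded convergence, $\mathbb EZ=\lim_t\mathbb Eg_t$. By (5) and (6), this limit is $\Psi(\mu)=\Phi(\mu)$. ∎

### A.3 Proofs of Theorem 4.2 and Corollary 4.3

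**Lemma A.2 (Costs multiply).** *Suppose a procedure adaptively makes $N$ calls, with $\|N\|_\psi\le K_2$ and $K_2\ge1$. Suppose the cost $X_i\ge0$ of each call satisfies $\mathbb E[e^{X_i/K_1}\mid\text{past}]\le2$. Then $X=\sum_{i\le N}X_i$ satisfies $\|X\|_\psi\le2K_1K_2$.*

*Proof.* By Jensen's inequality, $\mathbb E[e^{X_i/(K_1K_2)}\mid\text{past}]\le e^{1/K_2}$. Optional stopping for nonnegative supermartingales gives $\mathbb Ee^{X/(K_1K_2)-N/K_2}\le1$. By Cauchy–Schwarz, $\mathbb Ee^{X/(2K_1K_2)}\le(\mathbb Ee^{N/K_2})^{1/2}\le2$. ∎

*Proof of Theorem 4.2.* A *sampler* for a vector $w(x)$ accesses $x$ only through draws, halts almost surely, and returns a vector with mean $w(x)$. Its *size* is a sure bound on the norm of the output. Its *cost* bounds the Orlicz norm of the number of draws. A sampler involving certain slots need only work on masks in which these slots are present.

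For fixed $x$, independent runs of a sampler are i.i.d. Proposition 4.1 with $\delta=A$ and Lemma A.2 therefore give the following rule.

> If $w$ has a sampler of size $M\ge\rho$ and cost $K'$, and $\Phi$ is $(A,\rho)$-analytic on the set of values of $w$, then $\Phi(w)$ has a sampler of size $2A$ and cost $C(M/\rho)^2K'$.

We show by induction that each $h_i^{(l)}$ has a sampler of size $2R$ and cost $K_l=(CR^{12}e^{4B})^l$. For $l=0$, return $e_i$. For the induction step, write $h=h^{(l-1)}$. Fix a head and omit its index in the first two steps.

*Exponential.* Let $b_{ij}$ be finite. The pair $(h_i,h_j)$ has a sampler of size $3R$ and cost $2K_{l-1}$. On its set of values, consider

$$\Phi(y,y')=\exp(b_{ij}-s_{ij}+y^\top W_{ij}y')\cdot(y'/R,\,1).$$

The exponent lies in $[-B,B]$ there. A complex perturbation of norm $\rho=1/(3R^2)$ changes it by at most $R(2R\rho+\rho^2)\le1$. So $\Phi$ is $(5e^B,\rho)$-analytic.

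First draw $j$ with scores $(s_{ij})_j$, and then sample $\Phi(h_i,h_j)$. This is a sampler of size $10e^B$ and cost $CR^6K_{l-1}$ for

$$(v,z)=\frac{\sum_{j\text{ present}}e^{\ell_{ij}}\,(h_j/R,\,1)}{\sum_{j\text{ present}}e^{s_{ij}}}.$$

*Quotient.* We have $\|v\|\le z$ and $z\ge e^{-B}$. On this set, the map $(v,z)\mapsto Rv/z$ is $(3R,e^{-B}/2)$-analytic. Its value is $\sum_j\alpha_{ij}h_j$, which thus has a sampler of size $6R$ and cost $CR^6e^{4B}K_{l-1}$.

*Heads and residual.* Choose head $a$ with probability proportional to $\|V^a\|$. Apply $V^a$ to its sample and divide by that probability. If all $V^a$ vanish, use zero. Add a sample of $h_i$. This samples the input of $\mathrm{ffn}_l$ with size $8R^2$ and cost $CR^6e^{4B}K_{l-1}$.

*Feed-forward block.* The rule gives size $2R$ and multiplies the cost by $CR^6$. This completes the induction.

Finally, apply Proposition 4.1 with the given $\delta$ to $\mathrm{cls}$ on $D=\{h_r^{(L)}(x):x\in\{0,1\}^n\}$. The convex hull of the image is $[\min F,\max F]$, and the cost grows by a factor $CR^6/\delta^2$. ∎

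*Proof of Corollary 4.3.*

1. Return zero if more than $\lceil K\ln(8R/\varepsilon)\rceil$ draws are needed. This changes the mean by at most $\varepsilon/2$. Sample independent trees, and apply Hoeffding's inequality with a union bound over the $2^n$ masks.
2. The logistic function is $(1,1)$-analytic on $[-R,R]$. Apply Proposition 4.1 with $\delta=1/(1+e^R)$ to independent runs of the forest. The output $Z$ lies in $[0,1]$. Return label $1$ with probability $Z$.
3. On the full input, each draw reads at most one feature, so $\sum_k\iota_k\le\mathbb EN(\mathbf 1)\le K$. A tree returns the same value on $x$ and on $\mathbf 1$ unless its run on $\mathbf 1$ reads a feature with $x_k=0$. A union bound finishes the proof. ∎

### A.4 Proof of Theorem 5.1

Run the forest on a random mask, and let $Q$ be the number of distinct features read. A new feature is read only to test a slot. This test succeeds, and ends the current draw, with conditional probability at least $\eta$.

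The number $X_i$ of new features in draw $i$ is thus conditionally dominated by a geometric variable with parameter $\eta$. This gives $\mathbb E[e^{\eta X_i/2}\mid\text{past}]\le2$. By Lemma A.2, $\|Q\|_\psi\le\kappa$.

Let $F_d(x)=\mathbb E[\mathbf T(x)\mathbf 1_{Q\le d}]$, where the mean is over the seed. This is an average of trees of depth at most $d$, so $\hat F_d(U)=0$ for $|U|>d$. By Jensen's inequality,

$$\sum_{|U|>d}\hat F(U)^2\le\|F-F_d\|_2^2\le8R^2e^{-d/\kappa}. \tag{8}$$

The absolute values of the coefficients of $x_k$ and $1-x_k$ sum to $1+2\sqrt{p_k(1-p_k)}\le2$. Induction on the depth of a tree therefore gives $\sum_U|\hat F_d(U)|\le2R\,2^d$. Set

$$d=\lceil\kappa\ln(32R^2/\varepsilon^2)\rceil,\qquad\theta=\frac{\varepsilon^2}{16R\,2^d}.$$

Call $U$ *heavy* if $|U|\le d$ and $|\hat F(U)|\ge\theta$. Let $E$ be the sum of $\hat F(U)^2$ over all other sets. Writing $\hat F^2=\hat F(\hat F-\hat F_d)+\hat F\hat F_d$ gives

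$$E\le\sqrt E\,\|F-F_d\|_2+2R\,2^d\theta,\qquad\text{so}\qquad E\le\|F-F_d\|_2^2+4R\,2^d\theta\le\varepsilon^2/2. \tag{9}$$

There are at most $R^2/\theta^2$ heavy sets. Their subsets form a family of at most $2^dR^2/\theta^2=(R/\varepsilon)^{O(\kappa)}$ sets. Project $F$ onto this family. ∎

### A.5 Proof of Theorem 5.2

Keep $d$ and $\theta$ from Appendix A.4. Let $x^I$ be $x$ with the features in $I$ resampled. Define

$$\partial_kF(x)=\sqrt{p_k(1-p_k)}\,\big(F(x^{k\to1})-F(x^{k\to0})\big),\qquad\partial_U=\prod_{k\in U}\partial_k.$$

Then $|\partial_UF|\le R$, and one evaluation takes $2^{|U|}$ forward passes. Expanding in the basis gives $\hat F(U)=\mathbb E\,\partial_UF$ and

$$\mathrm{Inf}(I):=\tfrac12\mathbb E\big(F(x)-F(x^I)\big)^2=\sum_{U\cap I\ne\emptyset}\hat F(U)^2,$$

$$\Upsilon(U):=\mathbb E(\partial_UF)^2=\sum_{U'\supseteq U}\hat F(U')^2.$$

To *test* $\mathrm{Inf}(I)$ or $\Upsilon(U)$, estimate it from fresh samples to accuracy $\theta^2/4$. Accept if the estimate is at least $3\theta^2/4$. The algorithm has three steps.

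1. **Screen.** Test $\mathrm{Inf}([n])$. Bisect every accepted block and test its halves, down to single features.
2. **Grow.** Start from $\mathcal S=\{\emptyset\}$. For sizes $1,\dots,d$ in turn, consider each set $U$ of surviving features whose proper subsets all lie in $\mathcal S$. Add it if $\Upsilon(U)$ is accepted.
3. **Fit.** Estimate $\hat F(U)$ for each $U\in\mathcal S$ to accuracy $\varepsilon/\sqrt{2|\mathcal S|}$.

Suppose that all estimates are accurate, and let $U$ be heavy. Every block meeting $U$ has $\mathrm{Inf}\ge\theta^2$, and every subset of $U$ has $\Upsilon\ge\theta^2$. Hence $U\in\mathcal S$. By (9), the final error is at most $\varepsilon$.

It remains to bound the work. A set of size $m$ has at most $(2\kappa)^d(1+\frac1{2\kappa})^m$ subsets of size at most $d$. With (8), this gives

$$\sum_{|U|\le d}\Upsilon(U)\le(2\kappa)^d\sum_Ue^{|U|/(2\kappa)}\hat F(U)^2\le CR^2\kappa(2\kappa)^d=:\Sigma .$$

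Every accepted quantity is at least $\theta^2/2$. Therefore

$$|\mathcal S|\le t:=1+2\Sigma/\theta^2=(R/\varepsilon)^{O(\kappa\log\kappa)}.$$

For disjoint blocks, $\sum_I\mathrm{Inf}(I)\le\sum_k\Upsilon(\{k\})\le\Sigma$. So at most $t$ blocks survive each level of bisection.

The algorithm thus makes $O(t\log n+t^2)$ estimates, and we abort it if it exceeds this bound. By Hoeffding's inequality and a union bound, it suffices to use

$$O\big((R^4/\theta^4+R^2t/\varepsilon^2)\log(tn/\gamma)\big)$$

samples per estimate. Each sample takes at most $2^d$ forward passes, and forming each mask takes $O(n)$ operations. ∎

### A.6 Proof of Theorem 5.3

**Truncation.** All draws are now independent and uniform on $S\cup\{r\}$. Return zero if the forest needs more than $N_0=\lceil4Kq\rceil\le5Kq$ draws. The resulting mean has the form

$$F_0(S)=\mathbb E\,f(j_1,\dots,j_{N_0}),\qquad|f|\le2R,$$

where $j_1,\dots,j_{N_0}$ are such draws. The function $f$ does not depend on $S$, because the forest sees $S$ only through the draws. Moreover, $|F-F_0|\le4Re^{-4q}$ on every mask.

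**A polynomial in the inverse length.** Fix $S$ and $1\le m\le|S|+1$, and put $z=1/m$. Choose a uniform subset $S'\subseteq S$ of size $m-1$, and draw from $S'\cup\{r\}$.

Suppose $b$ distinct slots have been seen, where $r$ counts as seen from the start. The next draw equals each of them with probability $z$. With the remaining probability $1-bz$, it is a uniform unseen element of $S$. We omit this branch when no unseen element exists.

Summing over all draw sequences gives $\mathbb EF_0(S')=G(1/m)$ for a polynomial $G$ that does not depend on $m$. Sequences with more than $m$ seen slots contain the factor $1-mz$, which vanishes at $z=1/m$. Before draw $i$ we have $b\le i$. Hence, for complex $z$,

$$|G(z)|\le2R\prod_{i=1}^{N_0}(1+2i|z|)\le2R\,e^{2N_0^2|z|}.$$

**Extrapolation.** Put $z_i=1/m_i$, $z_*=1/(|S|+1)$ and $z_0=1/(\lambda q)$. Then $G(z_*)=F_0(S)$ and $0<z_*<z_i<z_0$ for $1\le i\le q$. On the circle $|z|=10z_0$ we have $|G|\le2Re^q$. Hermite's remainder formula gives

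$$\Big|G(z_*)-\sum_ic_iG(z_i)\Big|=\Big|\frac1{2\pi\mathrm i}\oint\frac{G(z)}{z-z_*}\prod_{i=1}^q\frac{z_*-z_i}{z-z_i}\,dz\Big|\le\frac{20R}{9}\Big(\frac e9\Big)^q\le3Re^{-q}.$$

Since $|z_*-z_j|\le z_j$,

$$\sum_i|c_i|\le\sum_i\prod_{j\ne i}\frac{q+i}{|j-i|}\le\frac{(4q)^{q-1}}{(q-1)!}\le(4e)^q\le11^q.$$

Replacing $F_0$ by $F$ adds at most $(1+11^q)\,4Re^{-4q}\le4Re^{-q}$. This proves (2).

**One batch for all masks.** Take $q=\lceil\ln(16R/\varepsilon)\rceil$. If $n<4m_q$, query all $2^n$ subsets, which is within the stated budget. Otherwise, for each $i$, query

$$\big\lceil C\,4^{m_q}\,121^q\,(R/\varepsilon)^2\,(n+\log(1/\gamma))\big\rceil$$

independent uniform subsets of $[n]$ of size $m_i-1$. Estimate $\bar F_i(S)$ by averaging over the probes contained in $S$, and insert the estimates into (2).

If $|S|\ge n/2$, a probe lies in $S$ with probability at least $4^{-m_q}$. Conditionally on this, it is uniform in $S$. By the Chernoff and Hoeffding bounds, each estimate is within $\varepsilon/(2\cdot11^q)$ of $\bar F_i(S)$, except with probability $\gamma/(q2^n)$. A union bound over $i$ and $S$ completes the proof. ∎

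### A.7 Proof of Proposition 5.4

All examples use zero scores, $V=I$, the identity as $\mathrm{ffn}$, and $e_r=0$.

For the first two items, use masking with scalar embeddings: $+1$ for kept tokens and $-1$ for replacements. Then $F(x)=\mathrm{cls}(Y/(n+1))$, where $Y=\sum_k(2x_k-1)$. Let $n$ be divisible by $4$. Since

$$\cos(\omega Y)=\operatorname{Re}\prod_k\big(\cos\omega+\mathrm i\,\phi_{\{k\}}\sin\omega\big),$$

its coefficient on each set of size $n/2$ is $(-1)^{n/4}2^{-n/2}\sin^{n/2}(2\omega)$. The sign does not depend on $\omega$. We will use

$$\int_0^\pi\sin^{n/2}(2\omega)\,d\omega\ge\frac c{\sqrt n},\qquad\binom n{n/2}\ge\frac{c\,2^n}{\sqrt n}.$$

**Item 1.** Put $\Gamma=R/2$ and $\mathrm{cls}(u)=1/(1+\Gamma^2u^2)$. Its modulus is at most $4/3$ on the strip $|\operatorname{Im}u|<1/R$, so the model is $(R,0)$-regular. We have

$$F=\frac{n+1}{\Gamma}\int_0^\infty e^{-(n+1)\omega/\Gamma}\cos(\omega Y)\,d\omega .$$

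Keeping only $\omega\le\pi$ shows that $|\hat F(U)|\ge c\sqrt n\,\Gamma^{-1}e^{-4n/\Gamma}2^{-n/2}$ for $|U|=n/2$. A surrogate that omits half of these sets has error at least $c\,\Gamma^{-1}e^{-4n/\Gamma}$.

Let $n$ be the largest multiple of $4$ below $(\Gamma/8)\ln(1/\varepsilon)$. For small $\varepsilon$, this error exceeds $\varepsilon$. The surrogate therefore needs order at least $n/2$ and at least $\frac12\binom n{n/2}$ terms.

**Item 2.** Let $\mathrm{cls}(u)=\mathrm{ReLU}(u)+\mathrm{ReLU}(-u)=|u|$. For integer $Y$, Fejér's identity states that

$$|Y|=\frac1\pi\int_0^\pi\frac{1-\cos(\omega Y)}{1-\cos\omega}\,d\omega .$$

Hence $|\hat F(U)|\ge c\,n^{-3/2}2^{-n/2}$ for $|U|=n/2$. Omitting half of these sets leaves error at least $c\,n^{-7/4}$. Take $n$ to be a sufficiently small constant multiple of $\varepsilon^{-4/7}$.

**Item 3.** Use deletion, $n$ orthonormal token embeddings, and $\mathrm{cls}(u)=\prod_ku_k$. The readout state has norm at most $1$. On the complex ball of radius $4/3$, the AM–GM inequality gives $|\mathrm{cls}|\le(16/(9n))^{n/2}\le1$. The model is therefore $(3,0)$-regular.

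It outputs zero on every proper subset and $(n+1)^{-n}$ on the full input. Compare it with the model that always outputs zero, and take the largest $n$ with $(n+1)^{-n}>2\varepsilon$. ∎
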